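# How Far Advanced Harmonic Can Be Tuned: Bounding the Best Table from Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advanced Harmonic is a family of online bin packing algorithms, one for each table of class boundaries and container proportions. The original table is certified at asymptotic competitive ratio $1.57829$. Martin recently reached $1.57821$ by local search, concluded that the framework is nearly exhausted, and asked whether the floor $1.5762$ of Heydrich and van Stee applies to it. We ask how good the best of all tables is. For every $\varepsilon>0$ we give an explicit table with ratio at most $1.573+\varepsilon$, so that floor does not apply. We also prove that the scenario analysis of the algorithm cannot certify $1.567$ for any table. With one scenario for each real threshold, the best certifiable ratio is therefore $1.570\pm0.003$. Finally, the true ratio exceeds $1.56$ for every table, even if positive and negative containers are matched by an arbitrary deterministic online rule. All proofs can be checked by hand.

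## 1 Introduction

An online bin packing algorithm receives items with sizes in $(0,1]$ and places each in a unit bin before seeing the next. Its asymptotic competitive ratio is the infimum of the numbers $R$ for which it always uses at most $R\cdot\mathrm{OPT}+O(1)$ bins. Balogh, Békési, Dósa, Epstein and Levin proved a lower bound of $1.54278$ [1] and obtained the upper bound $1.57829$ with Advanced Harmonic (AH) [2].

Martin [4] treated the analysis of AH as an optimization problem. Keeping the class boundaries fixed, he found a table certified at $1.5782147\ldots$ that is, to high precision, locally optimal for forty moves. He attributed the obstruction to bins with two medium items, and argued that further progress needs a new mechanism.

We study the global version of his problem, in which the boundaries and all proportions are free. For a table $T$, let $\rho(T)$ be the true ratio of AH. Let $C(T)\ge\rho(T)$ be the best bound obtainable from its scenario analysis, as defined in Section 2.2. We prove three things.

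1. **A table below the suspected floor.** There are explicit tables with $C(T)\le1.573+\varepsilon$ (Theorem 3.1). The gain is about seventy times that of [4], and the packing rules are unchanged. This answers Open Problem 4 of [4] in the negative.
2. **A floor for the analysis.** Every table has $C(T)\ge1.567$ (Theorem 4.2). Hence $\inf_T C(T)\in[1.567,1.573]$.
3. **A floor for the algorithm.** Every table has $\rho(T)>1.56$, whatever deterministic online rule matches positive containers with negative ones (Theorem 4.4). Hence $\inf_T\rho(T)\in[1.56,1.573]$.

We do not determine either infimum exactly. As $\varepsilon\to0$, both the number of classes and the additive constant in the first result grow.

## 2 Preliminaries

### 2.1 Tables and containers

A table has finitely many class boundaries. They run from $1/2$ down to some $t<1/3$ and include $1/3$. Items are *huge* above $1/2$, *medium* in $(1/3,1/2]$, *small* in $(t,1/3]$, and *tiny* otherwise. (Medium items are called large in [2].) Items of one class are grouped into *containers*, each with a nominal *volume*.

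- A huge item is a container whose volume is its size.
- A medium class with upper boundary $x$ has *pairs*, of volume $2x$, and *singles*, whose volume is the item's size. A single may later become a pair.
- A small class with upper boundary $s$ has containers of $i$ items, of volume $is\le1$.
- The tiny class has finitely many volumes $V\in[t,1]$. Such a container is filled until its load exceeds $V-t$.

A container is *positive* if its volume exceeds $1/2$, and *negative* otherwise.

The table prescribes the proportions $\alpha_i$ of the container types in each class. We work with the equivalent *rates* $c_i=\alpha_i/\sum_l l\alpha_l$, the numbers of containers per item. For the tiny class the rates are $\alpha_i/\sum_l\alpha_l(V_l-t)$ per unit of size. A medium class is described by its number $b\in[1/2,1]$ of containers per item. Of these, $1-b$ are pairs and $2b-1$ are singles.

We use three properties of AH from [2].

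- **(A1)** A container is assigned to a bin when it is created. A bin holds at most one positive and at most one negative container, of total volume at most $1$.
- **(A2)** The container counts follow the prescribed proportions up to an additive constant, and only a constant number of containers are incomplete. These constants depend only on the table.
- **(A3)** If a positive and a negative container are each alone in a bin, their volumes sum to more than $1$.

For a function $F$ of the volume and an item $e$, put $F(e)=\sum_i c_iF(V_i)$, summed over the container types of its class. For a tiny item, multiply by its size. We extend $F$ additively to sets of items.

### 2.2 The scenario analysis

For $z\in[0,1/2)$ and $w\in[0,1]$, define
$$P(V)=\mathbf 1[V>\tfrac12],\qquad H_z(V)=\mathbf 1[\,z<V\le\tfrac12\ \text{ or }\ V\ge1-z\,],$$
$$G_{z,w}(V)=\begin{cases}1&\text{if }H_z(V)=1,\\ w&\text{if }\tfrac12<V<1-z,\\ 1-w&\text{if }V\le z.\end{cases}$$
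The *scenario* of an input is the number $z$ such that $1-z$ is the least volume of a positive container left alone in its bin. If there is no such container, $z=0$. When $z>1/3$, the medium class containing $z$ is the *threshold class*.

A *certificate for $R$* gives, for each $z$, a value $w$ and nonnegative item weights with the following properties.

- **(C1)** An item $e$ outside the threshold class weighs at least $G_{z,w}(e)$. Items of the threshold class have a common weight $u$ if their size is at most $z$, and a common weight $v$ otherwise.
- **(C2)** Every set of items that fits in a bin weighs at most $R$.
- **(C3)** Every input, weighed in its own scenario, has total weight at least the number of bins used by AH minus a constant independent of the input.

Let $C(T)$ be the infimum of the values $R$ that have a certificate. Clearly $\rho(T)\le C(T)$. The analyses in [2, 4] produce such certificates. They treat an interval of values of $z$ at a time and secure (C3) by linear constraints on $(u,v,w)$.

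**Lemma 2.1** (after [2]). *Choose any $w$ for each $z$. Give the items of the threshold class the weight $b$ of that class, and every other item $e$ the weight $G_{z,w}(e)$. Then (C1) and (C3) hold.*

*Proof.* Weigh containers by $G_{z,w}$. A bin with two containers weighs at least $w+(1-w)$. A container alone in its bin weighs $1$, by the definition of $z$ and (A3). Raise the weights of the containers of the threshold class to $1$, and apply (A2). ∎

## 3 The upper bound

### 3.1 The table

In this section $R=1.573$ and $h=17/35$. Let $\varphi$ be the piecewise linear function on $[0,h]$ with the following breakpoints.

| $z$ | $0$ | $2/7$ | $1/3$ | $3/7$ | $h$ |
|---|---|---|---|---|---|
| $\varphi(z)$ | $1.573$ | $1.573$ | $1.214$ | $1.214$ | $0.91$ |

Let $1/\eta$ be a positive multiple of $2520$. The boundaries of the table $T_\eta$ are the multiples of $\eta^3$ in $[\eta^2,1/2]$.

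A medium class with upper boundary $x$ has
$$b(x)=\max\{\tfrac12,\ 0.5713-0.73(x-\tfrac13)\}.$$

For a small class with upper boundary $s$, put
$$k=\lfloor1/s\rfloor,\qquad j=\lfloor h/s\rfloor,\qquad f(s)=\frac{1-s\sum_{i=1}^j\varphi(is)}{k-j}.$$
Its positive containers hold $k$ items and have rate $f(s)$. Its negative containers hold at most $j$ items. For $1\le i\le j$, those with at least $i$ items have total rate $s\varphi(is)-f(s)$. The individual rates are nonnegative because $\varphi$ is nonincreasing and Lemma 3.2(a) holds. They account for exactly one item:
$$kf(s)+\sum_{i=1}^j\bigl(s\varphi(is)-f(s)\bigr)=1.\tag{1}$$

The tiny class copies the volumes and proportions of the class $s=\eta$, omitting types of proportion zero.

**Theorem 3.1.** $\rho(T_\eta)\le C(T_\eta)\le1.573+O(\eta)$.

Items just above $1/7$ show where the gain comes from. Each creates about $0.126$ containers of six items, $0.048$ of three and $0.051$ of two. With the same total number of containers but only sixes and twos, the first rate would be $0.138$. The triples therefore lighten the bin $\{1/2^+,1/3^+,1/7^+,\text{tiny items}\}$ when $z$ is near $1/2$. This permits a smaller $b$, which relieves the bins with two medium items. The profile $\varphi$ keeps the cost of the triples under control in the other scenarios.

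For the analysis, round each small or medium size up to its class boundary. A tiny item of size $y$ gets rounded size $y/(1-\eta)$. It weighs at most the corresponding fraction of an item of size $\eta$, so bounds proportional to size carry over to it. Rounding increases the total size of a bin by $O(\eta)$. It never crosses a number $1/i$ with $i\mid2520$.

### 3.2 The rate of positive containers

**Lemma 3.2.**

- **(a)** $0<f(s)\le s\varphi(js)$.
- **(b)** $f(s)\le1.214s$. *If $s\le1/6$, then $f(s)\le0.91s$.*
- **(c)** *For small items of total actual size below $1/2$, with rounded sizes $s$, we have $\sum(f(s)-0.91s)^+\le0.1152$.*
- **(d)** *If their total actual size is below $1/6$, then $\sum(f(s)-0.73s)^+\le0.0225+O(\eta)$.*

*Tiny items contribute nothing to the sums in (c) and (d).*

*Proof.* Let $\Phi=\int_0^h\varphi=0.69209\ldots$. Since $s\sum_i\varphi(is)\le\Phi<1$, we have $f>0$.

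First let $s\le1/10$, and put $q=0.599+3.06s$. Then $q<0.91\le\varphi$. Replacing $f(s)$ by $qs$ in the left side of (1) gives at least
$$(1-s)q+\int_s^h(\varphi-q)=(1-h)q+\Phi-Rs\ge1.$$
That side increases with $f(s)$, because $k>j$. Hence
$$f(s)\le s(0.599+3.06s)\qquad(s\le1/10).\tag{2}$$

Now let $s>1/10$. On each interval of Table 1, $k$ and $j$ are constant and no $is$ crosses $1/3$. The function $\varphi$ is concave and nonincreasing on either side of $1/3$. So each $s\varphi(is)$ is concave on the interval, and $f$ is convex there. It therefore suffices to check linear upper bounds on $f$ at the two ends.

*Table 1. Limits of $f$ at the ends of each interval, rounded up.*

| interval | $k$ | $j$ | left | right |
|---|---|---|---|---|
| $(1/10,1/9]$ | 9 | 4 | 0.0835 | 0.0781 |
| $(1/9,h/4]$ | 8 | 4 | 0.0976 | 0.0901 |
| $(h/4,1/8]$ | 8 | 3 | 0.0942 | 0.0910 |
| $(1/8,1/7]$ | 7 | 3 | 0.11375 | 0.0943 |
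| $(1/7,h/3]$ | 6 | 3 | 0.1258 | 0.1300 |
| $(h/3,1/6]$ | 6 | 2 | 0.1343 | 0.1339 |
| $(1/6,1/5]$ | 5 | 2 | 0.1785 | 0.1476 |
| $(1/5,h/2]$ | 4 | 2 | 0.2213 | 0.1985 |
| $(h/2,1/4]$ | 4 | 1 | 0.2060 | 0.2023 |
| $(1/4,1/3]$ | 3 | 1 | 0.3034 | 0.2977 |

Part (b) follows from (2) and the table. It implies (a) except on $(1/5,h/2]$. There $s\varphi(2s)-f(s)$ is concave, and it is positive at both ends, where $s\varphi(2s)$ equals $0.2428$ and $0.221$.

For (c), the summand is at most $0.0759$ above $1/4$, at most $0.0393$ on $(1/6,1/4]$, and zero otherwise. At most two items exceed $1/6$, and at most one exceeds $1/4$.

For (d), the summand is at most $0.0225$ on $(1/8,1/6]$ and at most $0.0165$ on $(1/10,1/8]$. For $s\le1/10$ it is at most $g(s)=(3.06s^2-0.131s)^+$, which is convex and vanishes for $s\le1/24$. Up to $O(\eta)$, there are three cases.

- If some item exceeds $1/8$, the others are below $1/24$, and the sum is at most $0.0225$.
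- If the largest item lies in $(1/10,1/8]$, the sum is at most $0.0165+g(1/15)<0.0214$.
- Otherwise, convexity bounds the sum by $g(1/10)+g(1/15)<0.0224$. ∎

### 3.3 Proof of Theorem 3.1

Take the weights of Lemma 2.1. We choose $w$ for each $z$ and verify (C2), omitting terms $O(\eta)$.

A small item creates $s\varphi(s)\le Rs$ containers. For $z<h$, at most $\max\{f(s),s\varphi(z)\}$ of them have volume above $z$. Its weight is thus at most $Rs$, and also at most
$$w\max\{f(s),s\varphi(z)\}+(1-w)Rs.\tag{3}$$
A medium item of rounded size $x$ weighs at most $b(x)$. If $x<z$, its singles weigh $1-w$, so the item weighs at most
$$0.4287+0.73(x-\tfrac13)+0.1426(1-w).\tag{4}$$
Call a huge item *heavy* if its size is at least $1-z$, and *light* otherwise. These weigh $1$ and $w$ respectively.

**Case 1: $z\le2/5$.** Put $w=R/2$ and $D=w\varphi(z)+(1-w)R\le R$. By (3) and Lemma 3.2(b), small items weigh at most $Ds$. For $z\ge1/3$ we have $D<1.2907$.

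We claim that a medium item weighs at most
$$Dx+(R-D)/2.\tag{5}$$
This quantity is at least $Rx$, which settles two cases:

- If $2x<1-z$, the item weighs at most $0.1426+0.4287w<R/3$.
- If $x\ge5/14$, it weighs at most $b(5/14)<0.554<5R/14$.

Otherwise $x=1/3+y$ with $y<1/42$ and $z\ge1/3-2y$. Then $D\le1.2907+11.86y$, and
$$b(x)+D(\tfrac12-x)\le0.5713-0.73y+(1.2907+11.86y)(\tfrac16-y)\le0.78642<R/2.$$
This proves (5).

A light item of size $x$ also obeys (5). A bin has at most two items above $1/3$, so without a heavy item it weighs at most $D+(R-D)=R$.

In a bin with a heavy item, the other items have total size at most $z$. We bound their weight.

- With no medium item, it is at most $Dz\le\max\{R/3,\ 0.4\cdot1.2907\}<0.53$.
- With a medium item and $x\ge z$, only $O(\eta)$ space remains, and it is at most $0.5713$.
- With a medium item and $x<z$, it is at most $0.4592+1.2907/15<0.55$ by (4).

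Each of these is below $R-1$.

**Case 2: $2/5<z<h$.** Put
$$\tau=\min\{1,7-14z\},\qquad w=1-0.08\tau,\qquad D=0.834+0.44\tau.$$
Then $1/5<\tau\le1$, $\ z\le1/2-\tau/14$, and $\varphi(z)=0.834+0.38\tau$.

By (3), a small item weighs at most $Ds+(f(s)-s\varphi(z))^+$. The number $\varphi(z)$ is a convex combination of $0.91$ and $1.214$, with coefficient $\frac54(1-\tau)$ on the former. By Lemma 3.2(b) and (c), the extra term vanishes for $s\le1/6$, and it sums to at most $0.144(1-\tau)$ in a bin with a huge item.

A medium item weighs at most
$$0.4287+0.0115\tau+D(x-\tfrac13).\tag{6}$$
For $x<z$ this follows from (4). For $x\ge z$ and $\tau=1$, the weight is at most $b(2/5)<0.523$, while (6) exceeds $0.525$. For $x\ge z$ and $\tau<1$, it is at most $b(3/7)<0.502$, while (6) exceeds $0.508$.

Every non-huge item weighs at most $R$ times its size, which settles bins without a huge item. Beside a huge and a medium item, less than $1/6$ of the bin remains, so no extra term occurs. The four remaining kinds of bin have the following bounds.

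| huge item | medium item | weight at most |
|---|---|---|
| light | no | $w+D/2+0.144(1-\tau)=1.561-0.004\tau$ |
| heavy | no | $1+Dz+0.144(1-\tau)\le1.561+0.0165\tau-0.0314\tau^2$ |
| light | yes | $w+0.4287+0.0115\tau+D/6\le1.5677+0.0049\tau$ |
| heavy | yes | $1.4287+0.0115\tau+D(z-\frac13)\le1.5677+0.0253\tau-0.0314\tau^2$ |

All four are below $1.573$ for $0\le\tau\le1$.

**Case 3: $z\ge h$.** Put $w=1$. A small item weighs $f(s)$. A medium item weighs $1-b(x)\le0.4287+0.73(x-1/3)$; this includes $x\ge z$, where $b(x)=1/2$.

A bin without a huge item weighs at most $3/2$. With a huge item and no medium item, Lemma 3.2(c) gives at most
$$1+0.91/2+0.1152=1.5702.$$
With both, Lemma 3.2(d) gives at most
$$1+0.4287+0.73/6+0.0225<1.573.\qquad∎$$

## 4 Floors for every table

### 4.1 Common ingredients

A *variant* of AH forms its small and tiny containers as AH does, and obeys (A1) and (A2). Subject to this, it may decide in any deterministic online way which containers share a bin and which medium items share a container. AH is one such variant.

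Fix a table, and let $\varepsilon>0$ be sufficiently small for it. We omit terms $O(\varepsilon)$ and terms that vanish with the length of the input. Each contradiction below has a fixed positive margin. We use the following notation.

- *Sand* consists of items of size $\varepsilon$, and $S$ is sand of total size $1$.
- $A$ is an item of size $1/7+\varepsilon$. If $t>1/7$, we instead let $A$ be sand of that total size.
- $X$ is $A$ together with sand of size $1/42-4\varepsilon$. Thus $F(X)=F(A)+F(S)/42$.
- $b$ is the number of containers per item in the medium class just above $1/3$.
- $K=P+H_{2/7}$. It equals $0$ on $(0,2/7]$, $1$ on $(2/7,5/7)$ and $2$ on $[5/7,1]$.

The *capacity* of a container of volume $V$ is the largest integer $i$ with $i/7<V$. The container holds at most $i$ copies of $A$. This is also true when $A$ is sand, since its load is then below $V-1/7$.

**Lemma 4.1.** *If some variant has ratio at most $R$, then*
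$$P(X)\le R-2+b,\qquad K(A)\le\tfrac32R-2,\qquad b\le\tfrac R2-\tfrac16,$$
$$H_{3/7}(A)\le\tfrac{R-1}3,\qquad H_0(X)\le\tfrac R6,\qquad H_z(S)\le R\ \text{ for all }z.$$

*Proof.* Two containers counted by $P$ cannot share a bin, and neither can two counted by the same $H_z$. Repeating a set $B$ that fits in one bin therefore shows $P(B)\le R$ and $H_z(B)\le R$.

For the first inequality, apply $P$ to $\{\frac12+\varepsilon,\frac13+\varepsilon,X\}$.

For the second, let $x=5/14-2\varepsilon$, and let its class have $b'$ containers per item. Its pairs have volume at least $5/7$. Apply $P$ to $\{\frac12+\varepsilon,x,A\}$ and $H_{2/7}$ to $\{x,x,A,A\}$. This gives $2-b'+P(A)\le R$ and $b'+H_{2/7}(A)\le R/2$, and we add the two.

For the third, apply $H_{1/3-\varepsilon}+2H_{1/3}$ to $\{\frac13+\varepsilon,\frac13+\varepsilon,\frac13-2\varepsilon\}$. This function equals $3$ on medium containers. The last item has containers of volumes $1/3$, $2/3$ and $1$, on which the function equals the cardinality. So $6b+1\le3R$.

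For the fourth, apply $H_{3/7+3\varepsilon}$ to $\{\frac47-3\varepsilon,A,A,A\}$. No container for $A$ has volume in $(3/7,3/7+3\varepsilon]$. The last two inequalities use six copies of $X$ and one copy of $S$. ∎

Put
$$m=\max\{b,\ R-(R-1)/b\}.$$
For $1\le\gamma\le2$, the function $2b-\gamma m$ is nondecreasing for $b\le R-1$ and convex for $R-1\le b\le1$. Its maximum over $b\le R/2-1/6$ is therefore attained at $R-1$ or at $R/2-1/6$. Evaluating at these two points gives
$$2b-\tfrac54m\le0.42525\quad(R=1.567),\qquad 2b-\tfrac{22}{21}m\le0.549\quad(R=1.56).\tag{7}$$

We also need the bisection adversary of [3, Section 8]. Start with the interval $(1/3+\varepsilon,1/3+2\varepsilon)$ and repeatedly present an item whose size is the midpoint. Keep the lower half if the item opens a container, and the upper half otherwise. Let $z$ be the final midpoint. The items that opened containers are larger than $z$ and form a fraction $b$ of the sequence. All others are smaller than $z$. We call this a *separated sequence*. For small $\varepsilon$, no small or tiny container has volume in $(1/3,z]$ or $[1-z,2/3)$.

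### 4.2 The floor for the analysis

**Theorem 4.2.** *No table has a certificate for $R=1.567$.*

*Proof.* Suppose one does. Then Lemma 4.1 applies. Present a long separated sequence followed by one item of size $1-z$. This item stays alone, so the scenario is $z$. Let $u,v,w$ be the values for this scenario.

By (C3), $bv+(1-b)u\ge b$. By (C2), $1+u\le R$. Together these give $\max\{u,v\}\ge m$. So some medium item $M$ of size at most $1/3+2\varepsilon$ weighs at least $m$.

Put $\Gamma(\omega)=G_{1/3,\omega}(X)$, an affine function of $\omega$. The bins $\{M,M,X,X\}$ and $\{\frac12+\varepsilon,M,X\}$ give
$$m+\Gamma(w)\le0.7835,\qquad w+m+\Gamma(w)\le1.567.\tag{8}$$
We bound $\Gamma$ from below at $4/5$ and at $0$.

*The value at $4/5$.* Let $w'$ be the value that the certificate chooses for the scenario $1/7$. Six copies of $X$ show $G_{1/7,w'}(X)\le R/6$. Put $y=3w'/4$ and
$$F=\tfrac34G_{1/7,w'}+\tfrac54G_{1/3,4/5}+2P.$$

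| $V$ | $(0,\frac17]$ | $(\frac17,\frac13]$ | $(\frac13,\frac12]$ | $(\frac12,\frac23)$ | $[\frac23,\frac67)$ | $[\frac67,1]$ |
|---|---|---|---|---|---|---|
| $F(V)$ | $1-y$ | $1$ | $2$ | $3+y$ | $\frac{13}4+y$ | $4$ |

On every container, $F+K$ is at least the capacity. Hence $F(A)\ge1-K(A)\ge0.6495$.

For sand, put $\zeta=4(1-y)/17$. If $H_\zeta(V)=0$, then $F(V)\ge\frac{17}4V$, because
$$\tfrac{17}4\zeta=1-y,\qquad \tfrac{17}4\cdot\tfrac23<3,\qquad \tfrac{17}4(1-\zeta)=\tfrac{13}4+y.$$
For every $V$, the table gives $\frac{17}4V-F(V)\le\frac5{12}$. Thus $F+\frac5{12}H_\zeta\ge\frac{17}4V$. Since a container's volume is at least its load, $F(S)\ge\frac{17}4-\frac5{12}R$.

It follows that $F(X)>0.7351$. Lemma 4.1 and (7) now give
$$\tfrac54\Gamma(\tfrac45)>0.7351-\tfrac R8-2(R-2+b)>0.9799-\tfrac54m.$$
So $m+\Gamma(4/5)>0.7839$.

*The value at $0$.* Put $F_0=\frac54G_{1/3,0}+\frac94P$. It equals $5/4$ on $(0,1/2]$, $9/4$ on $(1/2,2/3)$ and $7/2$ on $[2/3,1]$. Thus $F_0\ge\frac52V$, and $F_0+\frac34K+H_{3/7}$ is at least the capacity. By Lemma 4.1,
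$$F_0(X)\ge1-\tfrac34(\tfrac32R-2)-\tfrac{R-1}3+\tfrac5{84}>0.6076.$$
Using (7) and $b<0.617$, we get
$$\tfrac54\Gamma(0)>0.6076-\tfrac94(R-2+b)>1-\tfrac54m.$$
So $m+\Gamma(0)>0.8$.

If $w\le4/5$, interpolating between the two bounds contradicts the first inequality in (8). Suppose $w>4/5$. The slope of $\Gamma$ is at least $-H_0(X)>-1$, so $\omega+\Gamma(\omega)$ is increasing. Then $w+m+\Gamma(w)>0.8+0.7839$, which contradicts the second inequality in (8). ∎

### 4.3 The floor for the algorithm

Call a bin *blocked* if it holds two containers, or one container with $H_{1/3}(V)=1$.

**Lemma 4.3.** *Let a variant have ratio at most $R$. Suppose an input splits into $N$ sets, each of size at most $1/6-3\varepsilon$, and leaves $WN$ blocked bins. Then $W\le R/2-m$.*

*Proof.* By (A1), a blocked bin cannot take a medium container, and no two medium containers share a bin.

Continue the input with $N$ items of size $1/3+\varepsilon$. The variant uses at least $(W+b)N$ bins, while $N/2$ suffice. Hence $W\le R/2-b$.

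Alternatively, continue with a separated sequence of $N/b$ items, followed by $N(1-b)/b$ items of size $1-z$. These last items can join neither a medium container nor a blocked bin. So the variant uses at least $(W+1/b)N$ bins.

Offline, each huge item fits with a medium item smaller than $z$. The other $N$ medium items and the $N$ original sets fit in $N/2$ bins. Therefore
$$W+\frac1b\le R\Bigl(\frac12+\frac{1-b}b\Bigr),$$
which rearranges to $W\le R/2-\bigl(R-(R-1)/b\bigr)$. ∎

**Theorem 4.4.** *For every table, every variant of AH has asymptotic competitive ratio greater than $1.56$.*

*Proof.* Suppose the ratio is at most $R=1.56$. Present $N$ copies of $X$ in two phases: first their added sand, then the $N$ copies of $A$.

Give each copy of $A$ the value $1$, and first-phase sand the value $14/3$ per unit of size. The total value is $\frac{10}9N$. Charge each bin according to the following table. The last column follows from Lemmas 4.1 and 4.3, and from stopping the input after either phase.

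| the bin | charge | total charge over $N$, at most |
|---|---|---|
| was opened in the first phase | $2/3$ | $\frac23\cdot\frac R{42}$ |
| was blocked after the first phase | $1/3$ | $\frac13\cdot\frac17(\frac R2-m)$ |
| is nonempty at the end | $1$ | $R/6$ |
| is blocked at the end | $1$ | $R/2-m$ |
| has a positive container | $2$ | $2(R-2+b)$ |
| has a second-phase container of volume $V$ | $K(V)$ for each | $\frac32R-2$ |

By (7), the last column sums to
$$\tfrac{265}{63}R-6+2b-\tfrac{22}{21}m<1.111<\tfrac{10}9.$$
We reach a contradiction by showing that each bin is charged at least its value. At most one container receives items in both phases, and we ignore its bin.

*Only first-phase containers.* A lone container with volume in $(0,\frac13]$, $(\frac13,\frac12]$ or $(\frac12,\frac23)$ is charged $5/3$, $3$ or $11/3$. Its value is at most $14/9$, $7/3$ or $28/9$ respectively. Every other such bin is charged $5>14/3$.

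*Only second-phase containers.* A lone container of capacity $1,2,3,4,5,6$ is charged at least $1,2,3,4,6,6$ respectively. Two containers have total capacity at most $6$, and their bin is charged $4+K(V)+K(V')\ge5$. If the total capacity is $6$, then both capacities are at least $2$, or one is at least $5$. Either way the charge is at least $6$.

*One container from each phase.* Let the first have volume $V$, and let the second have volume $V'$ and capacity $i$. Then $V<1-i/7$, so the value is at most
$$i+\tfrac{14}3V\le\tfrac{14}3+\tfrac i3.$$
The charge is $\frac{14}3+K(V')$, plus $\frac13$ if the bin was blocked after the first phase. We always have $K(V')\ge(i-1)/3$, and $K(V')\ge i/3$ unless $i\in\{1,4\}$.

This leaves $i\in\{1,4\}$ with the bin not blocked after the first phase. For $i=1$ we have $V<2/3$, so the value is below $37/9<14/3$. For $i=4$ we have $V<3/7$ and hence $V\le1/3$. The value is then at most $50/9$, and the charge is at least $17/3$. ∎

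## 5 Related work and prior art

*Upper bounds.* Harmonic classification is due to Lee and Lee [5], and was developed by Ramanan, Brown, Lee and Lee [6] and by Seiden [7]. Heydrich and van Stee [3] added the use of exact sizes for medium items, an idea that goes back to Babel, Chen, Kellerer and Kotov [8]. They also suggested reserving space beside tiny items.

The use of several container types per class, and the weights in Lemma 2.1, come from [2]. Our contribution in Section 3 is the table and its analysis. Leaving a graded range of free spaces beside small items has a precedent in fully dynamic bin packing [9, 10]. The smallest published upper bound we know for online bin packing is that of [4].

*Framework floors.* The floor $19/12$ of [6] covers Seiden's framework. The floor $1.5762$ of [3] is proved for Extreme Harmonic, which has one reduced cardinality per class and reserves no space beside tiny items. Theorem 3.1 is consistent with that result, but shows that fixed proportions alone do not force $1.5762$. It is also consistent with the local optimality reported in [4], which concerns fixed boundaries and a fixed set of moves.

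We know of no earlier floor for all AH tables beyond the lower bounds that hold for every online algorithm. The separated sequence is borrowed from [3]. Charging bins across several continuations of an input follows the method of [1].

## 6 Open problems

1. **The exact optimum.** Where in $[1.567,1.573]$ is $\inf_TC(T)$? Our table uses one profile for all small classes and sets $u=v$. Relaxing either choice may help.
2. **Algorithm versus analysis.** Is $\inf_T\rho(T)<\inf_TC(T)$? The scenario weights allow for matchings of containers that the Best Fit rules of AH may avoid.
3. **Small tables.** How few classes suffice to get below $1.5762$?

## References

[1] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new lower bound for classic online bin packing. arXiv:1807.05554.

[2] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new and improved algorithm for online bin packing. ESA 2018; arXiv:1707.01728.

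[3] S. Heydrich, R. van Stee. Beating the Harmonic lower bound for online bin packing. ICALP 2016; full version arXiv:1511.00876.

[4] K. Martin. Tightening the online bin packing gap from both sides, and the limits of the current methods. arXiv:2610.32367.

[5] C. C. Lee, D. T. Lee. A simple on-line bin-packing algorithm. *J. ACM* 32 (1985).

[6] P. Ramanan, D. J. Brown, C. C. Lee, D. T. Lee. On-line bin packing in linear time. *J. Algorithms* 10 (1989).

[7] S. S. Seiden. On the online bin packing problem. *J. ACM* 49 (2002).

[8] L. Babel, B. Chen, H. Kellerer, V. Kotov. Algorithms for on-line bin-packing problems with cardinality constraints. *Discrete Appl. Math.* 143 (2004).

[9] A. Gupta, G. Guruganesh, A. Kumar, D. Wajc. Fully-dynamic bin packing with limited repacking. arXiv:1711.02078.

[10] B. Feldkord, M. Feldotto, S. Riechers. A tight approximation for fully dynamic bin packing without bundling. arXiv:1711.01231.
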